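# How Far Does the Family Resemblance Go? The Sharp Finite-Sample Gap Between Maximum Likelihood Estimation and Control Variates

Claude

*Autonomous unpublished manuscript*

## Abstract

Kang et al. (2026) showed that if some mean parameters of an exponential family are known, the maximum likelihood estimator (MLE) of the others has, asymptotically, the variance of the optimal control variate estimator (CVE). We prove a finite-sample version that is sharp in the sample size $n$, the number $t$ of unknown parameters and the number $q$ of known ones. Let $m=\min(t,q)$. For sub-exponential statistics, a parameter ball of fixed Fisher radius and $t\le cn$, the worst-case relative gap between the two mean squared errors has exact order $m/n+t^2/n^2+t^2m^2/n^3$. We also show that, for large $m$ and $n$, the smallest gap any estimator can guarantee has order $\min(1,m/n)$. An unbiased CVE attains this order, including in regimes where the MLE is worse by an unbounded factor.

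## 1 INTRODUCTION

A sketch often comes with exact side information. For instance, the norms of high-dimensional vectors can be stored alongside their random projections and used to sharpen estimates of inner products (Li et al., 2006). Such information can enter either as a constraint in a likelihood or as a control variate.

Kang et al. (2026, Theorem 4) proved that in an exponential family with known mean parameters, the two approaches have the same asymptotic variance. Their family is fixed while the sketch size $n$ tends to infinity. This leaves two problems.

**Problem One:** Sketches are small, and may involve many parameters. How close are the MLE and the CVE at a given $n$, and when does the equivalence fail?

**Problem Two:** The optimal CVE has weights that depend on the unknown parameter. When can its variance be attained by an estimator that we can compute?

We answer both up to constant factors.

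### 1.1 REVIEW OF EXPONENTIAL FAMILIES

Let $y_1,\dots,y_n\in\mathbb R^p$ be the sufficient statistics of independent observations from a regular, minimal exponential family with density $\exp\{\eta^Ty-\psi(\eta)\}$. Their average is $\bar y$. The mean $\mu=\nabla\psi(\eta)$ parametrizes the family, and $V=\nabla^2\psi(\eta)\succ0$ is the covariance of $y$.

Write $y=(y_E,y_K)$ and $\mu=(\theta,\nu_K)$, where $\theta\in\mathbb R^t$ is to be estimated and $\nu_K\in\mathbb R^q$ is known. Throughout, $t,q\ge1$ and
$$
m=\min(t,q),\qquad \rho=\frac mn+\frac{t^2}{n^2}+\frac{t^2m^2}{n^3}.
$$

### 1.2 CONTRIBUTIONS AND ORGANIZATION

**Contribution One:** We find the exact worst-case rate in the equivalence.

**Theorem 1** (Informal Theorem 2). *If $t$ is at most a small multiple of $n$, the mean squared error of the MLE is $1+O(\rho)$ times the variance of the optimal CVE. The number $q$ is unrestricted, and the order $\rho$ cannot be improved.*

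The strongest earlier bound that we know to apply here is Theorem 1 of Lin et al. (2024). It expands a general $Z$-estimator with a normalized remainder of order $\sqrt{t/n}+t^{3/2}/n$, up to logarithms. Their explicit bias term vanishes for our estimating equation. Under their conditions, one therefore gets equivalence in probability for $t\ll n^{2/3}$, again up to logarithms. Our normalized remainder $\sqrt\rho$ is never of larger order, holds in mean square, and has a matching lower bound. For example, it allows every $t=o(n)$ when $q\le\sqrt n$.

The study of exponential families of growing dimension goes back to Portnoy (1988), whose condition for linear functionals of $\eta$ is $p^2=o(n)$. Belloni and Chernozhukov (2014) treat consistency and posterior normality in curved families. In fixed dimension, the second-order loss of the MLE and the vanishing of its $1/n$ bias in mean-linear models are classical (Efron, 1975; Amari, 1985). Newey and Smith (2004) find a related cancellation for empirical likelihood, and Glynn and Szechtman (2002) connect control variates to the nonparametric MLE.

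**Contribution Two:** We show that the unavoidable price of not knowing the weights has order $\min(1,m/n)$ (Theorem 3). The variance of the optimal CVE is thus uniformly attainable exactly when *one* of $t$ and $q$ is $o(n)$.

For comparison, Portier and Segers (2019) reach that variance by least squares when $q=o(\sqrt n)$, without a parametric model. The bias-reduced estimators of Koltchinskii (2022) handle general smooth functionals in dimension $p\le n^a$, $a<1$. The sample splitting we use is due to Avramidis and Wilson (1993), and a loss of order $q/n$ for least squares is classical under normality (Lavenberg and Welch, 1981). What is new in Theorem 3 is the dependence on $\min(t,q)$ and the lower bound for all estimators.

Section 2 sets up the problem and Section 3 states the results. Section 4 discusses them, Section 5 applies them to random projections, and Section 6 concludes. All proofs are in Appendix A.

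## 2 BACKGROUND AND SETUP

### 2.1 REVIEW OF CONTROL VARIATES

At the mean $(\theta,\nu_K)$, write
$$
V=\begin{pmatrix}A&B\\B^T&D\end{pmatrix},\qquad W(\theta)=BD^{-1},\qquad S(\theta)=A-BD^{-1}B^T .
$$
The CVE with weights computed at a trial value $\vartheta$ is
$$
\mathrm{CV}(\vartheta)=\bar y_E-W(\vartheta)(\bar y_K-\nu_K).
$$
If $\theta$ is the true value, the optimal CVE is $\mathrm{CV}(\theta)$. For a target $\alpha^T\theta$ with $\alpha\ne0$, it is unbiased with variance
$$
\sigma^2=\sigma^2(\theta)=\alpha^TS(\theta)\alpha/n .
$$

### 2.2 REVIEW OF MAXIMUM LIKELIHOOD ESTIMATION

We have $d\eta=V^{-1}d\mu$, and the first block row of $V^{-1}$ is $S^{-1}(I,-W)$. Hence, as in Kang et al. (2026, Theorem 6), the log-likelihood satisfies
$$
\nabla l(\vartheta)=nS(\vartheta)^{-1}\{\mathrm{CV}(\vartheta)-\vartheta\}.\tag{1}
$$
The Fisher information is $nS^{-1}$, so $\sigma^2$ is also the Cramér–Rao bound.

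**Assumption One:** At a reference value $\theta_0$, every unit vector $v\in\mathbb R^p$ satisfies
$$
\mathbb E_{\theta_0}\exp\{|v^TV^{-1/2}(y-\mu)|/K\}\le2 .
$$

Every regular family satisfies this at every point with some finite $K$. Positive constants $c,C$ depend only on $K$ and may change from line to line. Let $r\in(0,1]$ be the constant, also depending only on $K$, that is fixed in Appendix A.1. Put
$$
\Theta_r=\{\vartheta:(\vartheta-\theta_0)^TS(\theta_0)^{-1}(\vartheta-\theta_0)\le r^2\}.
$$

**Assumption Two:** The true value $\theta$ lies in $\Theta_{r/2}$.

The MLE $\hat\theta$ is a measurable maximizer of $l$ over $\Theta_r$. The radius does not shrink with $n$, $t$ or $q$. Proposition 1 relates $\hat\theta$ to the unrestricted MLE.

## 3 FINITE-SAMPLE EQUIVALENCE OF MLE AND CV

Below, $K_0$ is an absolute constant.

**Theorem 2.** *Let $t\le cn$ and let $q$ be arbitrary.*

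*(a) Under Assumptions One and Two, for every $\alpha$,*
$$
\mathbb E\{\alpha^T(\hat\theta-\mathrm{CV}(\theta))\}^2\le C\rho\,\sigma^2,\qquad
\Big|\mathbb E\{\alpha^T(\hat\theta-\theta)\}^2-\sigma^2\Big|\le C\rho\,\sigma^2 .
$$
*The bias satisfies $|\mathbb E\,\alpha^T(\hat\theta-\theta)|\le C\,tm\,n^{-3/2}\sigma$.*

*(b) Let $K\ge K_0$ and $t\ge3$. For every such $(t,q,n)$, there are a family satisfying Assumption One and a vector $\alpha$ for which, at $\theta=\theta_0$,*
$$
\mathbb E\{\alpha^T(\hat\theta-\mathrm{CV}(\theta))\}^2\ge c\rho\,\sigma^2,\qquad
\mathbb E\{\alpha^T(\hat\theta-\theta)\}^2\ge(1+c\rho)\,\sigma^2 .
$$

Part (a) rests on two facts. The fixed point map in (1) has a derivative of size $\sqrt{m/n}$. Also, the optimal CVE is uncorrelated with the control variates, which removes the leading terms when one observation is deleted. Part (b) analyzes the likelihood equations of an explicit family.

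Reading off when $\rho\to0$ gives the range of the equivalence.

**Corollary 1.** *Fix $K\ge K_0$, and let $t,q$ depend on $n$ with $3\le t\le cn$. The ratio of the mean squared errors of the MLE and the optimal CVE tends to one, uniformly under Assumptions One and Two, if and only if*
$$
t=o(n)\quad\text{and}\quad t\min(t,q)=o(n^{3/2}).
$$

**Proposition 1.** *In the setting of Theorem 2(a), let $0\le\lambda\le cn$. With probability at least $1-Ce^{-cn}$:*

1. *$\hat\theta$ is the only stationary point of $l$ in $\Theta_r$, and the iteration $\vartheta\leftarrow\mathrm{CV}(\vartheta)$ converges to it from every point of $\Theta_r$.*
2. *If also $q\le cn$, then $\hat\theta$ maximizes $l$ over the whole model.*

*Outside a further event of probability $e^{-\lambda}$, each iteration multiplies the distance to $\hat\theta$, in the norm given by $S(\theta)^{-1}$, by at most $C\sqrt{(m+\lambda)/n}$.*

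For a fixed family, take $\theta_0=\theta$. Theorem 2(a) and Proposition 1 then recover the theorem of Kang et al., with $\rho=O(1/n)$.

We next allow estimators other than the MLE.

**Theorem 3.** *Let $t$ and $q$ be arbitrary.*

*(a) Let $n\ge2$ and let Assumption One hold. For every $\alpha$ there is a CVE $T$, with weights estimated by sample splitting, such that for all $\theta\in\Theta_{r/2}$,*
$$
\mathbb E_\theta T=\alpha^T\theta,\qquad \mathrm{Var}_\theta T\le\{1+C\min(1,m/n)\}\,\sigma^2(\theta).
$$

*(b) Let $K\ge K_0$ and $\min(m,n)\ge C$. There are a family satisfying Assumption One and a vector $\alpha$ such that every estimator $T$, biased or not, has*
$$
\sup_{\theta\in\Theta_{r/2}}\frac{\mathbb E_\theta(T-\alpha^T\theta)^2}{\sigma^2(\theta)}\ge1+c\min(1,m/n).
$$

## 4 DISCUSSION

**Observation 1:** The three terms of $\rho$ have different sources, all visible in Appendix A.4. The term $m/n$ is sampling noise in the fitted weights. The term $t^2/n^2$ is the variance caused by a bias of size $t/n$ in those weights. The last term is the squared bias of the MLE itself. By Theorem 3, only the first is unavoidable.

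**Observation 2:** Kang et al. point to a duality between fitting $t$ parameters and fitting $q$ weights. Theorem 3 shows that this duality holds statistically: the optimal loss is symmetric in $t$ and $q$. The loss of the MLE is not symmetric.

**Observation 3:** Iterating the CVE until it reaches the MLE can be harmful. At $t=q\asymp n^{0.9}$, the worst-case mean squared error of the MLE has order $n^{0.6}\sigma^2$. The split CVE has variance $(1+O(n^{-0.1}))\sigma^2$ in the same families.

**Observation 4:** The iteration in Proposition 1 is Fisher scoring, as used by Anderson (1973) for covariance models. It is the simultaneous-update form of the CV-FP algorithm of Kang et al., and coincides with it when $t=1$. They ask for a bound on its convergence constant. Proposition 1 gives one of order $\sqrt{m/n}$ for this form.

## 5 APPLICATION TO RANDOM PROJECTIONS

Project $N$ linearly independent vectors with Gram matrix $\Sigma$ onto $n$ independent standard Gaussian directions. Each direction gives an observation $X\sim\mathcal N(0,\Sigma)$, with $y=(X_iX_j)_{i\le j}$.

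A standardized linear function of $y$ has the form $\sum_j\lambda_j(g_j^2-1)$, where the $g_j$ are independent standard Normals and $2\sum_j\lambda_j^2=1$. Assumption One therefore holds with an absolute $K$, for every $N$ and every $\Sigma\succ0$.

Suppose the norms are known, so that $t=N(N-1)/2$ and $q=N$. For $N^2\le cn$, Theorem 2 bounds the relative gap for each inner product by
$$
C\Big(\frac Nn+\frac{N^4}{n^2}\Big),
$$
however ill-conditioned $\Sigma$ is. For two vectors the gap is at most $C/n$, uniformly in the angle between them. The split CVE has gap at most $CN/n$.

## 6 CONCLUSION AND FUTURE WORK

The MLE matches the optimal CVE up to a relative gap of exact worst-case order $\rho$. The best gap available to any estimator has order $\min(1,m/n)$.

**Limitations:** The lower bounds are worst-case statements, and a particular family may do better. The risk bounds concern the ball $\Theta_r$, and we identify $\hat\theta$ with the unrestricted MLE only when $t,q\le cn$. The constant $K$ grows with the dimension in some families, such as multinomials with many cells.

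**Future Work:** We have not treated known quantities that are nonlinear in $\mu$, or determined the exact rate for the particular family of Section 5.

## A PROOFS

Vectors carry the Euclidean norm. Matrices and derivatives carry the (multilinear) operator norm. For the Bernstein and Efron–Stein inequalities, see Boucheron et al. (2013).

### A.1 PRELIMINARY LEMMAS

The *standard coordinates* at a point $\theta_1$ are $z=(u,w)$ and $x$, where
$$
u=S^{-1/2}\{y_E-\theta_1-W(y_K-\nu_K)\},\quad w=D^{-1/2}(y_K-\nu_K),\quad x=S^{-1/2}(\vartheta-\theta_1),
$$
and the matrices are evaluated at $\theta_1$. The MLE and the CVE are equivariant under this change, and we keep the letters $\psi,V,W,S$ in the new coordinates. Then
$$
\mathbb E_xz=(x,0),\qquad V(0)=I,\qquad W(0)=0,\qquad \psi(\eta)=\log\mathbb E_0e^{\eta^Tz}.
$$
The vector $z$ is an orthogonal transform of $V^{-1/2}(y-\mu)$, so Assumption One at $\theta_1$ is the same bound on $v^Tz$.

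**Lemma 1.** *Suppose Assumption One holds at the origin of standard coordinates. There are $r_0=r_0(K)$ and $K'=K'(K)$ such that $\|\nabla^2\psi(\eta)-I\|\le1/2$ for $|\eta|\le2r_0$. Moreover, for $|x|\le r_0$:*

1. *$(x,0)$ is a mean value, and its natural parameter has $|\eta|\le2|x|$.*
2. *The eigenvalues of $V(x)$ and $S(x)$ lie in $[1/2,3/2]$, and $\|W(x)\|\le1$.*
3. *The first four derivatives of $W$ have norm at most $C$.*
4. *Assumption One holds at $x$ with constant $K'$.*

*Proof.* Let $|\eta|\le1/(2K)$. Then $1\le e^{\psi(\eta)}\le2$. For unit vectors $v_i$, Hölder's inequality gives
$$
\Big|\mathbb E_0\,e^{\eta^Tz}\prod_{i\le j}v_i^Tz\Big|\le\sqrt2\prod_{i\le j}\|v_i^Tz\|_{L^{2j}}\le C_j .
$$
So each derivative of $\psi$ is bounded there, independently of the dimension. The bound on the third derivative gives an $r_0\le1/(4K)$ with the stated Hessian bound.

For $|\mu|\le r_0$, the map $\eta\mapsto\mu+\eta-\nabla\psi(\eta)$ is a $1/2$-contraction of $\{|\eta|\le2|\mu|\}$. This proves item 1, and item 2 follows from the Hessian bound. Item 3 follows by repeatedly differentiating $\partial\eta/\partial\mu=V^{-1}$ and $W=BD^{-1}$. Finally, Cauchy–Schwarz gives $\mathbb E_xe^{|v^Tz|/(2K)}\le2$ for unit $v$. Centering and rescaling gives item 4. ∎

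Fix $r=\min\{1,r_0(K),r_0(K')/6\}$. Until the end of A.4, we use standard coordinates **at the true value**. Lemma 1 then applies on $|x|\le6r$. By item 2, applied at $\theta_0$,
$$
\{|x|\le r/3\}\subset\Theta_r\subset\{|x|\le3r\}.
$$

Multiply $W$ by a fixed smooth function of $|x|^2/r^2$, with values in $[0,1]$, that equals one for $|x|\le4r$ and zero for $|x|\ge5r$. Now $W$ is defined on $\mathbb R^t$ and still has four bounded derivatives. For $w\in\mathbb R^q$, define
$$
\|w\|_*=\max_{0\le j\le3}\ \sup_x\|\partial_x^j\{W(x)w\}\| .
$$

**Lemma 2.** *Let $k\ge1$ and $\lambda\ge0$. Let $Q$ be a fixed matrix with norm at most one and rank at most $j$, where $j\ge1$. Each of the following holds with probability at least $1-e^{-\lambda}$:*
$$
\Big\|\sum_{i\le k}w_i\Big\|_*\le C\{\sqrt{k(m+\lambda)}+m+\lambda\},\qquad
\Big|Q\sum_{i\le k}z_i\Big|\le C\{\sqrt{k(j+\lambda)}+j+\lambda\}.
$$

*Proof.* Bernstein's inequality gives, for each fixed $v$,
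$$
\mathbb P\Big(\Big|v^T\sum_{i\le k}z_i\Big|>C|v|(\sqrt{k\lambda'}+\lambda')\Big)\le2e^{-\lambda'}.\tag{2}
$$
A union bound over a $1/2$-net of the unit sphere in the row space of $Q$ proves the second claim. Since $\|w\|_*\le C|w|$, this also proves the first claim when $m=q$.

Now let $m=t$. For $0\le j\le3$, the vector $(\partial^jW(x)[v_1,\dots,v_j])^Tv_0$ is a bounded Lipschitz function of $(x,v_0,\dots,v_j)$ on $|x|\le5r$, $|v_i|\le1$. This index set has dimension at most $5t$. Approximate the index successively by $2^{-\ell}$-nets, $\ell\ge0$. The vector becomes a telescoping series whose term at level $\ell$ has norm at most $C2^{-\ell}$ and takes at most $e^{C(\ell+1)t}$ values. Apply (2) to all these values with $\lambda'=C'(\ell+1)(t+\lambda)$ and $C'$ large. The failure probabilities sum to at most $e^{-\lambda}$, and $\sum_\ell(\ell+1)2^{-\ell}<\infty$. ∎

For random $X$, write $X=\mathcal O(b)$ if $\|X\|_{L^k}\le C_kb$ for every $k\ge1$. These bounds multiply, by Hölder's inequality. Put
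$$
\delta=\sqrt{m/n}\ \le\ \varepsilon=\sqrt{t/n}.
$$
For $t\le n$, Lemma 2 gives
$$
\|\bar w\|_*=\mathcal O(\delta),\qquad\|w_1\|_*=\mathcal O(m),\qquad\bar u=\mathcal O(\varepsilon).
$$
If $Q$ is independent of $z_1$, with norm at most $C$ and rank at most $j$, its singular value decomposition and Minkowski's inequality give
$$
Qz_1=\mathcal O(\sqrt j),\qquad z_1^TQz_1=\mathcal O(j)\quad(\text{for square }Q).\tag{3}
$$

A prime on an average means that the first observation is deleted. Thus $u'=n^{-1}\sum_{i\ge2}u_i$, and likewise for $w'$. These obey the same bounds as $\bar u$ and $\bar w$.

**Lemma 3.** *Let $|a|=1$, and let $f(x)$ be $W(x)^Ta$ or $(\partial W(x)[a])^Ta$. Then $|\mathbb Ef(\bar u)^T\bar w|\le Ctm/n^2$. The same holds with $(u',w')$ in place of $(\bar u,\bar w)$.*

*Proof.* By symmetry, the expectation is $\mathbb Ef(u'+u_1/n)^Tw_1$. Expand around $u'$. The constant term has mean zero because $\mathbb Ew_1=0$. The linear term has mean zero because $\mathbb Eu_1w_1^T=0$. The remainder is at most $\|w_1\|_*|u_1|^2/n^2=\mathcal O(mt/n^2)$. For the primed version, delete the second observation. ∎

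### A.2 PROOF OF PROPOSITION 1

Let $h(x)=W(x)\bar w$, so that $\mathrm{CV}(x)=\bar u-h(x)$ for $|x|\le3r$. By Lemma 2, the event
$$
G=\{\|\bar w\|_*\le1/4,\ |\bar u|\le r/8\}
$$
has probability at least $1-Ce^{-cn}$.

On $G$, the map $x\mapsto\bar u-h(x)$ has Lipschitz constant at most $\|\bar w\|_*$. Since $h(0)=0$, it preserves $\{|x|\le3r\}$, and its fixed point $\hat x$ has $|\hat x|\le\frac43|\bar u|\le r/6$. For $x\in\Theta_r$, equation (1) gives
$$
\tfrac1n(x-\hat x)^T\nabla l(x)=-(x-\hat x)^TS(x)^{-1}\{x-\hat x+h(x)-h(\hat x)\}\le-\big(\tfrac23-\tfrac12\big)|x-\hat x|^2 .
$$
So $l$ strictly decreases along rays from $\hat x$ in the convex set $\Theta_r$. This proves item 1. Lemma 2 gives the contraction factor.

If also $q\le cn$, then $|\bar z|<r/20$ with probability at least $1-e^{-cn}$. The concave function $\eta^T\bar z-\psi(\eta)$ vanishes at zero. It is negative on $|\eta|=r/5$, where $\psi(\eta)\ge|\eta|^2/4$, and is therefore negative beyond that sphere. So any parameter at least as likely as the truth has $|x|\le3r/10$, and lies in $\Theta_r$. ∎

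### A.3 PROOF OF THEOREM 2(a)

After rescaling, the target is $a^Tx$ with $|a|=1$. Its true value is zero, the optimal CVE is $a^T\bar u$, and $\sigma^2=1/n$.

Let $\hat x$ solve $x+h(x)=\bar u$ if $\|\bar w\|_*\le1/4$, and set $\hat x=\bar u$ otherwise. Define $x'$ in the same way from $u'$ and $h'(x)=W(x)w'$. Put
$$
h_1(x)=W(x)w_1,\qquad R=a^T(\hat x-\bar u),\qquad R'=a^T(x'-u').
$$

An event of probability at most $Ce^{-cn}$ has indicator $\mathcal O(n^{-j})$ for every $j$. All terms in the expansions below have moments bounded by fixed powers of $n$, so it suffices to verify each expansion off such an event. In particular, by A.2, $\hat x$ differs from the MLE by $\mathcal O(n^{-10})$, and we may work with $\hat x$.

**Step 1: Bias.** Let $H=\partial h(0)$. We have $\hat x=\mathcal O(\varepsilon)$ and $\hat x-\bar u=-h(\hat x)=\mathcal O(\delta\varepsilon)$. Taylor's theorem and $\delta\le\varepsilon$ give
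$$
\hat x-\bar u=-H\bar u+\mathcal O(\delta\varepsilon^2),\qquad h(\hat x)=h(\bar u)+H(\hat x-\bar u)+\mathcal O(\delta^2\varepsilon^2).
$$
Hence
$$
R=-a^Th(\bar u)+a^TH^2\bar u+\mathcal O(tm/n^2).
$$
Lemma 3 bounds the mean of the first term.

The second term is a triple sum over observations. A summand in which some index occurs exactly once has mean zero. So its mean is $n^{-2}\mathbb E\,a^TH_1^2u_1$, where $H_1=\partial h_1(0)$. Define the $q\times t$ matrix $Q_0$ by $Q_0v=(\partial W(0)[v])^Ta$. It has norm at most $C$ and rank at most $m$. Therefore
$$
H_1^Ta=Q_0^Tw_1=\mathcal O(\sqrt m),\qquad H_1=\mathcal O(m),\qquad u_1=\mathcal O(\sqrt t).
$$
Since $m^{3/2}t^{1/2}\le tm$, we obtain
$$
|\mathbb ER|\le Ctm/n^2.\tag{4}
$$

**Step 2: Deleting one observation.** Let $\Delta=\hat x-x'$ and $g=u_1-W(x')w_1$. By (3), $g=\mathcal O(\sqrt t)$. Let $J=I+\partial h'(x')$ if $\|w'\|_*\le1/4$, and $J=I$ otherwise. Then $J$ and $x'$ are independent of $z_1$, and $\|J^{-1}\|\le4/3$.

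Subtracting the two fixed point equations gives
$$
\Delta+h(x'+\Delta)-h(x')=g/n,
$$
so $\Delta=\mathcal O(\sqrt t/n)$. Expanding $h=h'+h_1/n$ around $x'$ yields
$$
n\Delta=J^{-1}g-J^{-1}\partial h_1(x')\Delta+\mathcal O(\delta\varepsilon^2).
$$
The middle term is $\mathcal O(m\sqrt t/n)$. Substituting the equation into itself once gives
$$
n\Delta=J^{-1}g-\tfrac1nJ^{-1}\partial h_1(x')J^{-1}g+\mathcal O(\delta\varepsilon^2+m^2\sqrt t/n^2).
$$

The scalar $a^TJ^{-1}\partial h_1(x')J^{-1}g$ equals $w_1^TQg$ for a $q\times t$ matrix $Q$ that is independent of $z_1$ and has norm at most $C$. By (3), it is $\mathcal O(m)$. Each of $\delta^2$, $\delta\varepsilon^2$ and $m^2\sqrt t/n^2$ is at most $\delta\sqrt\rho$. Thus
$$
n(R-R')=a^T(J^{-1}-I)u_1-a^TJ^{-1}W(x')w_1+\mathcal O(\delta\sqrt\rho).\tag{5}
$$

**Step 3: Variance.** We have $J^{-1}-I=\mathcal O(\delta)$ and $x'-u'=\mathcal O(\delta)$. Lemma 2 gives $Q_0u'=\mathcal O(\delta)$, so
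$$
W(x')^Ta=Q_0u'+\mathcal O(\delta+\varepsilon^2)=\mathcal O(\delta+\varepsilon^2).
$$
The coefficients of $u_1$ and $w_1$ in (5) are therefore $\mathcal O(\sqrt\rho)$, and they are independent of $z_1$. It follows that $n(R-R')=\mathcal O(\sqrt\rho)$. The Efron–Stein inequality gives $\mathrm{Var}\,R\le n\,\mathbb E(R-R')^2\le C\rho/n$. Together with (4),
$$
n\,\mathbb ER^2\le C\rho.\tag{6}
$$

**Step 4: The cross term.** By symmetry and (5),
$$
n\,\mathbb E[(a^T\bar u)R]=\mathbb E[(a^Tu_1)\,n(R-R')]=\mathbb E\,a^T(J^{-1}-I)a+O(\delta\sqrt\rho).
$$
Here we used $\mathbb Eu_1u_1^T=I$ and $\mathbb Eu_1w_1^T=0$. Now $J^{-1}-I=-\partial h'(u')+\mathcal O(\delta^2)$. Lemma 3 bounds $|\mathbb E\,a^T\partial h'(u')a|$ by $Ctm/n^2\le C\delta^2$. Hence
$$
n\,\mathbb E(a^T\hat x)^2-1=n\,\mathbb ER^2+O(\delta\sqrt\rho).\tag{7}
$$
Since $\delta\le\sqrt\rho$, equations (4), (6) and (7) prove part (a). ∎

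### A.4 PROOF OF THEOREM 2(b)

**Step 1: The family.** Let $\gamma=1/4$ and $M=\min\{q,\lfloor(t-1)/2\rfloor\}\ge m/4$. Let $L$ be either $0$ or $\lfloor(t-1)/2\rfloor\ge t/4$.

Let $s,e$ be independent uniform signs. Given them, draw two independent objects:

- a vector $\xi\sim\mathcal N(0,(1+\gamma e)I_L)$;
- $M$ independent pairs $(v_j,w_j)$ of standard Normals, each with correlation $\gamma(s+e)$.

The vector $(s,\xi,v,w)$ is centered, has identity covariance, and satisfies Assumption One with an absolute constant. Take the exponential family that it generates. The sign $e$ is not observed. The mean of $w$ is known to be zero, and the means $x_s,x_\xi,x_v$ of $s,\xi,v$ are unknown, with true value zero.

Append independent unit-variance Normal location coordinates to reach dimensions $t$ and $q$. They do not enter the likelihood equations of the other coordinates, and we omit them below. Direct calculation gives
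$$
\psi=\tfrac12\big(|\eta_\xi|^2+|\eta_v|^2+|\eta_w|^2\big)+\log\cosh(\eta_s+\gamma\eta_v^T\eta_w)+\log\cosh\big(\tfrac\gamma2|\eta_\xi|^2+\gamma\eta_v^T\eta_w\big).
$$

**Step 2: The likelihood equations.** The hyperbolic tangent of the argument of the first $\log\cosh$ is $x_s$. Let $\tau$ be that of the second. Put
$$
b=\eta_v,\qquad\beta=\gamma(x_s+\tau),\qquad\kappa=\gamma^2(2-x_s^2-\tau^2).
$$
Then $\nabla_{\eta_w}\psi=\eta_w+\beta b$. So on the model,
$$
\eta_w=-\beta b,\qquad x_v=(1-\beta^2)b,\qquad x_\xi=(1+\gamma\tau)\eta_\xi .
$$
Differentiating once more gives $D=I+\kappa bb^T$, and the row blocks of $B$ are
$$
\gamma(1-x_s^2)b^T,\qquad\gamma^2(1-\tau^2)\eta_\xi b^T,\qquad\beta(I-\kappa bb^T).
$$
Let $\zeta=b^T\bar w/(1+\kappa|b|^2)$, so that $D^{-1}\bar w=\bar w-\kappa\zeta b$. On $G$, the MLE satisfies $x=\mathrm{CV}(x)$, which reads
$$
\begin{aligned}
R_s:=x_s-\bar s&=-\gamma(1-x_s^2)\zeta,\\
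x_\xi-\bar\xi&=-\gamma^2(1-\tau^2)\zeta\,\eta_\xi,\\
x_v-\bar v&=-\beta\bar w+2\kappa\beta\zeta\,b.
\end{aligned}\tag{8}
$$
Let $R_v$ be the first coordinate of $x_v-\bar v$.

**Step 3: Expansion.** Let $Z=|(\bar s,\bar\xi,\bar v,\bar w)|$ and $\varepsilon_1^2=(1+L+M)/n$, so that $Z=\mathcal O(\varepsilon_1)$. Off an event of probability at most $Ce^{-cn}$, the event $G$ holds and $Z$ is below a small absolute constant. We work off that event, as in A.3.

Lemma 1 gives $|x|,|\eta|\le4Z$. Hence $|\beta|\le CZ$ and $|\tau|,|\zeta|\le CZ^2$. Write $\approx$ for equality up to a scalar factor within $CZ^2$ of one. Then (8) gives
$$
\eta_\xi\approx\bar\xi,\qquad b\approx\bar v-\beta\bar w,\qquad R_s\approx-\gamma(\bar v^T\bar w-\beta|\bar w|^2).\tag{9}
$$
Also $\tau\approx\gamma(|\eta_\xi|^2/2-\beta|b|^2)$ and $\beta=\gamma(\bar s+R_s+\tau)$. With $\beta_0=\gamma\bar s+\gamma^2|\bar\xi|^2/2$, it follows that
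$$
|\beta-\beta_0|\le C\big(|\bar v^T\bar w|+Z^2|\beta|+Z^2|\bar\xi|^2\big).
$$
Since $Z$ is small, $|\beta|$ on the right can be replaced by $|\beta_0|$.

The averages $\bar s$ and $\bar e$ are $\mathcal O(n^{-1/2})$. Conditioning on all the signs therefore gives
$$
|\bar\xi|^2=\frac Ln+\mathcal O\Big(\frac{\sqrt L}n\Big),\qquad|\bar w|^2=\frac Mn+\mathcal O\Big(\frac{\sqrt M}n\Big),\qquad\bar v^T\bar w=\mathcal O\Big(\frac{\sqrt M}n\Big).
$$
Hence
$$
\beta=\gamma\bar s+\frac{\gamma^2L}{2n}+\mathcal O\Big(\frac{\varepsilon_1}{\sqrt n}+\varepsilon_1^2\frac Ln\Big).
$$

Put $F=(\bar v-\gamma\bar s\bar w)^T\bar w$. By (9), the first coordinate of $b$ is $\mathcal O(n^{-1/2})$. Substituting in (8) and (9), we get
$$
\sqrt nR_s=-\gamma\sqrt nF+\frac{\gamma^3LM}{2n^{3/2}}+\mathcal O\Big(\varepsilon_1^2\Big(\delta+\frac{LM}{n^{3/2}}\Big)\Big),\tag{10}
$$
$$
\sqrt nR_v=-\frac{\gamma^2L}{2n}\sqrt n\,\bar w^{(1)}+\mathcal O\Big(\frac1{\sqrt n}+\varepsilon_1^2\frac Ln\Big).\tag{11}
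$$
Here $\bar w^{(1)}\sim\mathcal N(0,1/n)$ is the first coordinate of $\bar w$.

Given the signs, $F$ has mean $\gamma\bar eM/n$. Thus $\mathbb EF=\mathbb E[\bar sF]=0$. Given the signs and $\bar w$, its variance is at least $3|\bar w|^2/(4n)$. Thus $n\,\mathbb EF^2\ge3M/(4n)$.

**Step 4: Choice of $L$.** Recall that $\varepsilon_1^2\le t/n\le c$, and that $c$ can be taken small.

First let $L=\lfloor(t-1)/2\rfloor$. Equations (10) and (11) give
$$
\|\sqrt nR_s\|_{L^2}\ge c\,(\delta+tm/n^{3/2}),\qquad\|\sqrt nR_v\|_{L^2}\ge c\,t/n-Cn^{-1/2}.
$$
Since $\delta\ge n^{-1/2}$, one of these two targets has $n\,\mathbb ER^2\ge c_0\rho$, where $c_0>0$ depends only on $K$. By (7), its relative excess risk is at least $c_0\rho-C\delta\sqrt\rho$. This proves part (b) when $\rho\ge C_1\delta^2$, for a large constant $C_1$.

If $\rho<C_1\delta^2$, take $L=0$ and the target $x_s$. Now $\varepsilon_1^2\le2\delta^2$, so (10) gives $n\,\mathbb ER_s^2\ge c\delta^2$ and $n\,\mathbb E[\bar sR_s]=O(\delta^3)$. As $\delta$ is small, both inequalities of part (b) follow. ∎

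### A.5 PROOF OF THEOREM 3(a)

Use standard coordinates at the known point $\theta_0$. The truth $x$ has $|x|\le r/2$, and after rescaling the target is $a^Tx$ with $|a|=1$. By Lemma 1, the optimal weight $\beta=W(x)^Ta$ has $|\beta|\le1$, and $\sigma^2\ge1/(2n)$.

Split the sample into parts $I_1,I_2$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. From $I_j$, compute $\hat\beta_j$ as follows.

- If $t\le q$, let $\tilde x$ be the projection of the average of the $u_i$ onto the ball of radius $r$. Set $\hat\beta_j=W(\tilde x)^Ta$.
- If $q<t$, regress $a^Tu_i$ on $w_i$ by least squares without an intercept, and project the coefficient onto the unit ball. Use zero if the design is singular.

We claim that
$$
\mathbb E|\hat\beta_j-\beta|^2\le C\min(1,m/n).\tag{12}
$$
Since $|\hat\beta_j-\beta|\le2$, we may assume $m\le cn$. In the first case, (12) holds because $W$ is Lipschitz and $\mathbb E|\tilde x-x|^2\le Ct/n$.

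In the second case we use Oliveira (2016, Theorem 1.1), in the following form. Let $D=\mathbb Eww^T$, and suppose $\mathbb E(v^Tw)^4\le\Lambda(v^TDv)^2$ for all $v$. There is an absolute constant $A_0$ such that, if $k\ge A_0\Lambda(q+\lambda)$, the average $\hat D$ of $k$ independent copies of $ww^T$ satisfies $\hat D\succeq D/2$ with probability at least $1-2e^{-\lambda}$.

By Lemma 1, we therefore have $\hat D\succeq I/4$ with probability at least $1-2e^{-cn}$. On that event, $|\hat\beta_j-\beta|$ is at most four times the norm of the average of $w_i(a^Tu_i-\beta^Tw_i)$. These vectors are independent and centered, with second moment at most $Cq$. This proves (12).

Define
$$
T=a^T\bar u-\frac1n\sum_{j=1}^2\hat\beta_{3-j}^T\sum_{i\in I_j}w_i .
$$
With $d_i=a^T(u_i-x)-\beta^Tw_i$, we have
$$
T-a^Tx=\bar d-\sum_{j=1}^2\frac1n(\hat\beta_{3-j}-\beta)^T\sum_{i\in I_j}w_i .
$$
Here $\mathbb Ed_i=0$, $\mathbb Ed_iw_i=0$ and $\mathbb E\bar d^2=\sigma^2$. Conditioning on $I_{3-j}$ shows that the $j$th correction has mean zero and is orthogonal to $\bar d$. Its second moment is at most $Cn^{-1}\mathbb E|\hat\beta_{3-j}-\beta|^2$. Now apply (12). ∎

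### A.6 PROOF OF THEOREM 3(b)

We use a weighted van Trees argument (Bobrovsky et al., 1987; Gill and Levit, 1995). The gain over the Cramér–Rao bound comes from differentiating the nuisance parameter in the direction of the observed control variates.

**Step 1: The family.** Let $M=\min\{t-1,q,\lfloor r^2n/16\rfloor\}$, which is of order $\min(m,n)$. Use the construction of A.4 without $\xi$ and $e$, so that the pairs $(v_j,w_j)$ have correlation $\gamma s$. The means of the appended Normal coordinates stay at zero.

The target is the scalar $x=\mathbb Es$, and we use $b=\eta_v$ as the nuisance parameter. As in A.4, $\eta_w=-\gamma xb$ and $\mathbb Ev=(1-\gamma^2x^2)b$. The log density of one observation, relative to the origin, is
$$
\log(1+xs)+b^T(v-\gamma xw)-\tfrac12|b|^2(1+\gamma^2x^2-2\gamma^2xs).
$$
Given $s$, the vector $(v,w)$ is Normal with unchanged covariance and with means $(1-\gamma^2xs)b$ and $\gamma(s-x)b$. Let $\tilde v,\tilde w$ be the conditionally centered vectors. The scores for $x$ and $b$ are
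$$
\frac{s-x}{1-x^2}-\gamma b^T\tilde w\qquad\text{and}\qquad g=\tilde v-\gamma x\tilde w .
$$
They are uncorrelated, because $\mathbb E[\tilde wg^T\mid s]=\gamma(s-x)I$. Since $\sigma^2$ is the Cramér–Rao bound,
$$
n\sigma^2=\omega(x,b):=\Big(\frac1{1-x^2}+\gamma^2|b|^2\Big)^{-1}.
$$

**Step 2: The prior.** Give $x$ and the $b_j$ independent squared-cosine densities, on $[-r/4,r/4]$ and $[-n^{-1/2},n^{-1/2}]$ respectively, vanishing at the endpoints. Write the prior as $\pi_0(x)\pi_1(b)$. Its support lies in $\Theta_{r/2}$, and $1/2\le\omega\le1$ there. Also
$$
\mathbb E(\pi_0'/\pi_0)^2\le C,\qquad\mathbb E|\nabla\log\pi_1|^2\le CnM .
$$

Let $f$ be the joint density of the parameters and the data, and take all expectations under $f$. Define
$$
\phi_1=\partial_x(\omega f)/f,\qquad\phi_2=\bar w^T\nabla_bf/f .
$$
We may assume $\mathbb E(T-x)^2<\infty$. Integration by parts, with the data fixed, gives $\mathbb E(T-x)\phi_1=\mathbb E\omega$ and $\mathbb E(T-x)\phi_2=0$. Apply Cauchy–Schwarz with $\phi_1$ minus its projection on $\phi_2$:
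$$
\mathbb E(T-x)^2\ge\frac{(\mathbb E\omega)^2}{\mathbb E\phi_1^2-(\mathbb E\phi_1\phi_2)^2/\mathbb E\phi_2^2}.\tag{13}
$$

**Step 3: Three moments.** Let $U$ be the score for $x$ from the whole sample. Then $\phi_1=\omega U+\partial_x\omega+\omega\pi_0'/\pi_0$. Given the parameters, $U$ is centered with variance $n/\omega$. Hence
$$
\mathbb E\phi_1^2\le n\,\mathbb E\omega+C .
$$

Next, $\nabla_bU=n\{-\gamma\bar w+2\gamma^2(\bar s-x)b\}$, while $\nabla_b\omega$ and $\nabla_b\partial_x\omega$ are bounded multiples of $b$. So
$$
\bar w^T\nabla_b\phi_1=-\gamma\omega n|\bar w|^2+(b^T\bar w)X,\qquad\mathbb EX^2\le Cn .
$$
Given the parameters, $\bar w$ is centered with covariance between $I/n$ and $2I/n$. Integrating by parts in $b$ and using Cauchy–Schwarz, we obtain
$$
\mathbb E\phi_1\phi_2=-\mathbb E\,\bar w^T\nabla_b\phi_1\ge\gamma M/2-C .
$$

Finally,
$$
\phi_2=\bar w^T\nabla\log\pi_1+n\gamma(\bar s-x)\,b^T\bar g+n\,\bar{\tilde w}^T\bar g .
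$$
The first two terms have second moments at most $CM$ and $C$. Given the parameters and the signs, the third is a sum of $M$ independent products of Normals. It has conditional mean $\gamma M(\bar s-x)$ and conditional variance at most $CM$. Since $M\le n$, we get $\mathbb E\phi_2^2\le CM$.

**Step 4: Conclusion.** When $M$ exceeds a large constant, the denominator of (13) is at most $n\,\mathbb E\omega-cM$. Since $\mathbb E\omega\le1$,
$$
\mathbb E(T-x)^2\ge\Big(1+\frac{cM}n\Big)\frac{\mathbb E\omega}n=\Big(1+\frac{cM}n\Big)\mathbb E\sigma^2 .
$$
Some parameter in the support of the prior therefore has risk at least $(1+cM/n)\sigma^2$. As $M/n$ is of order $\min(1,m/n)$, the proof is complete. ∎
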